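# Averaging Against All Convex Potentials with Polylogarithmically Many Evaluations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset R^n$ be a known compact convex set and let $T:K\to K$ be an arbitrary map, possibly discontinuous. For fixed $n$, we give a deterministic method that evaluates $T$ at $(\log 1/\epsilon)^{O(n^2)}$ points $x_i$ and finds averaging weights $a_i$ for which
$$\sum_i a_i\,[V(x_i)-V(T(x_i))]\le\epsilon$$
holds simultaneously for every convex function $V:K\to[0,1]$. Averaging the classical iterates gives this guarantee after $1/\epsilon$ evaluations. As a consequence, in fixed dimension, an iteration that decreases some convex potential at a known rate can be accelerated exponentially, without knowing or evaluating the potential. We also prove that deterministic methods need $\Omega(\log^n 1/\epsilon)$ evaluations on the cube, so the exponent must grow with the dimension. Our bounds count evaluations of $T$ only, and their constants depend on $n$.

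**Key Words:** Fixed Point Problems, Variational Inequalities, Averaging Schemes, Convex Potentials, Expected Fixed Points, Oracle Complexity.

## 1 Introduction

Many algorithms for equilibrium and optimization problems are described by a map $T$ and the problem
$$FP(T,K):\quad\text{find } x^*\in K \text{ with } T(x^*)=x^*.$$
To prove that the classical iteration $x_{k+1}=T(x_k)$ converges, one usually exhibits a convex potential $V$ that decreases at each step, say $V(T(x))\le(1-\delta)V(x)$. The potential may be a distance to $x^*$, an objective function or a gap function. The iteration itself never uses $V$, and converges as long as some potential exists. It is slow, however, since it can take on the order of $1/\delta$ steps to halve the error.

Magnanti and Perakis [13] sought methods that are faster than this iteration and that work under weaker assumptions than contractiveness. They chose the step $a$ in $x+a(T(x)-x)$ by optimizing an explicit potential. In closing, they asked about optimizing the weights of all previous iterates at once, about conditions weaker than nonexpansiveness, and about rates for other potentials.

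We study a problem suggested by these three questions. Instead of choosing one potential, we look for points $x_1,\dots,x_N\in K$ and weights $a_i\ge0$, $\sum a_i=1$, that serve all potentials:
$$\sum_{i=1}^N a_i\,[V(x_i)-V(T(x_i))]\le\epsilon\,(\sup V-\inf V)\quad\text{for all bounded convex }V:K\to R. \tag{1}$$
Suppose some convex $V$ with $0\le V\le1$ satisfies $V(T(x))\le(1-\delta)V(x)$. Then (1) and Jensen's inequality show that the average $\bar x=\sum a_ix_i$ has $V(\bar x)\le\epsilon/\delta$.

The classical iterates with equal weights satisfy (1) when $N\ge1/\epsilon$, because the sum telescopes. For each fixed dimension $n$ we prove the following.

(i) For every map $T$, a deterministic method achieves (1) with $O(\log^{\kappa_n}1/\epsilon)$ evaluations, where $\kappa_n=\frac32(n+1)(n+2)$ (Theorem 1).

(ii) Polylogarithmically many evaluations therefore suffice for maps that decrease an unknown convex potential at a known rate. The same holds for pseudocontractions in an unknown norm with a known Lipschitz bound (Section 3).

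(iii) On the cube, every deterministic method for (1) needs $\Omega(\log^n1/\epsilon)$ evaluations (Theorem 2).

We do not bound the computation between evaluations.

Logarithmic bounds are known when the geometry is given. Huang, Khachiyan and Sikorski [11] treat Euclidean contractions, Chen, Li and Yannakakis [4] the maximum norm, and Haslebacher, Lill, Schnider and Weber [9] all $\ell_p$ norms. They are also known for some finite dimensional classes of unknown potentials. For linear $V$, condition (1) defines an *expected fixed point*, which Zhang et al. [16] compute in time polynomial in $n$ and $\log1/\epsilon$. Daskalakis, Farina and Zhang [5] handle contractions under an unknown convex polynomial of bounded degree.

Condition (1) itself, normalized by Lipschitz constants, is the *convex expected fixed point* of Anagnostides et al. [2], who introduced it in their study of correlated equilibria. To our knowledge, no bound better than a power of $1/\epsilon$ was known for it in general fixed dimension. The convex functions form an infinite dimensional cone, so a cutting plane argument on their coefficients is not available. Ordinary approximate fixed points of Lipschitz maps do require a power of $1/\epsilon$ evaluations in every dimension $n\ge3$ (Hirsch, Papadimitriou and Vavasis [10]).

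### 1.1 Preliminaries: Methods and Potentials

The set $K$ is compact and convex. Passing to its affine hull, we assume that it has an interior point. A *method* knows $K$ and the stated numerical parameters. It chooses each evaluation point, and its output, as a function of the values of $T$ observed so far. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$. We write $\delta_{ij}$ for the Kronecker symbol.

**Definition 1:** *A **potential** is a bounded convex function $V:K\to R$. Its **oscillation** is $\operatorname{osc}V=\sup V-\inf V$.*

We use two results from convex geometry.

**Proposition 1** (Radon): *For any $p_1,\dots,p_{n+2}\in R^n$, the indices can be split into two nonempty sets whose points have intersecting convex hulls.*

**Proposition 2** (Gromov [8]; see Karasev [12]): *Let $y_1,\dots,y_{n+1}$ be independent random points of $R^n$ with absolutely continuous, possibly different, distributions. Then some point $u$ lies in $\operatorname{conv}\{y_1,\dots,y_{n+1}\}$ with probability at least $1/(n+1)!$.*

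Selection theorems of this kind in general dimension go back to Bárány [3].

Section 2 proves the averaging theorem. Section 3 applies it to fixed point and variational inequality problems. Section 4 gives the lower bound, and Section 5 lists open questions.

## 2 Averaging Against All Potentials: The General Case

### 2.1 A Framework for Eliminating Potentials

We follow the potentials that have decreased substantially at every evaluation, and choose evaluations that eliminate all of them. A separation argument then produces the weights. This outer scheme is in the spirit of the "ellipsoid against hope" [15] and of accuracy certificates [14].

**Definition 2:** *At a given moment in a run, a potential $V$ **survives** if $V(T(x))\le V(x)-1$ at every point $x$ where $T$ has been evaluated. A **family** $\mathcal C$ is a set of potentials. It is **$M$-bounded** if all its members have oscillation at most $M$. We write*
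$$\mathcal C(x)=\sup\{V(x):V\in\mathcal C\text{ survives}\},\qquad\sup\emptyset=-\infty.$$

These quantities are determined by the observed data, so a method may use them. We always take $M\ge2$. The following facts are immediate.

1. The function $\mathcal C(\cdot)$ is convex and can only decrease as the run proceeds. An upper bound, once established, remains valid.

2. After an evaluation at $x$, we have $\mathcal C(T(x))\le\mathcal C(x)-1$.

3. Survivors are closed under sums, addition of constants, and multiplication by numbers at least $1$.

When we build a new family from old ones, we use only the members that survive at that moment. In particular, the family $\sum_j\mathcal C_j$ consists of the sums of one current survivor from each $\mathcal C_j$. Thus $(\sum_j\mathcal C_j)(x)=\sum_j\mathcal C_j(x)$ when the family is formed, and $(\sum_j\mathcal C_j)(x)\ge\sum_j\mathcal C_j(x)$ afterwards.

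The method consists of two kinds of subroutines. Each receives $M$-bounded families $\mathcal C_1,\dots,\mathcal C_m$ and points $p_1,\dots,p_m\in K$, evaluates $T$ several times, and returns a point $x\in K$. Its guarantee refers to the survivors at the time of return.

**Intersection subroutine $H_m(M)$.**

*Input:* $\mathcal C_j(p_i)\le M\delta_{ij}$ for all $i,j$.

*Output:* $\mathcal C_j(x)\le0$ for all $j$.

**Improvement subroutine $P_m(M)$.** Put $\eta=1/(16m^2)$.

*Input:* a number $t>0$ with $\mathcal C_j(p_i)\le t(m\delta_{ij}-1)$ for all $i,j$.

*Output:* $\mathcal C_j(x)\le-\eta t$ for all $j$.

In $P_m$, the plain average of the $p_i$ already satisfies $\mathcal C_j\le0$ for all $j$. The subroutine must beat this average by a fixed fraction of $t$.

In $H_m$ with $m\ge2$, the conditions for $i=j$ follow from the others by $M$-boundedness. After adding constants to the families, we can therefore use $H_m$ in the following form:

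> Given $m$ inequalities $\mathcal C_j(x)\le b_j$ and, for each $i$, a point satisfying all but possibly the $i$th, find a point satisfying all of them.

For $m=n+2$ this is Radon's proof of Helly's theorem. Take a common point $x$ of the two hulls in Proposition 1. For each $j$, one of the two hulls does not use $p_j$, so $\mathcal C_j(x)\le b_j$ by convexity. Hence **$H_{n+2}$ needs no evaluations.**

We will use $T$ to lower the Helly number one unit at a time, constructing
$$H_{n+2}\ \Rightarrow\ P_{n+1}\ \Rightarrow\ H_{n+1}\ \Rightarrow\ \cdots\ \Rightarrow\ P_1\ \Rightarrow\ H_1 .$$
For example, $H_2$ turns two points into one that is as good as the better of the two, for every survivor of oscillation at most $M$ at once. The subroutine $H_1$ eliminates every potential with values in $[1,M]$.

### 2.2 Removing Points from Unknown Convex Sets

The first lemma takes the place of a cutting plane method. We will be able to remove a chosen point from an unknown convex set, but we will not see a separating hyperplane.

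Fix $0<\rho\le1/2$. Call a collection $\mathcal S$ of open convex subsets of $K$ *$\rho$-centered* if it is empty, or if all its members contain a common open set of volume at least $\rho\operatorname{vol}K$. A *removal at $u\in K$* replaces $\mathcal S$ by another $\rho$-centered collection, each member of which omits $u$ and is contained in a member of the old collection. We observe the new collection but have no other control over it.

**Lemma 1:** *Starting from any $\rho$-centered collection, $O(\log^{n+1}1/\rho)$ adaptively chosen removals make the collection empty.*

**Proof:** For $0\le j\le n+1$, let
$$\Lambda_j=\bigcup_{S\in\mathcal S}S^j\subseteq K^j,\qquad\gamma_j=\frac{2^{\,j-n-1}}{(n+1)!}.$$
Here $K^0$ is a single point, and $\Lambda_0$ is empty exactly when $\mathcal S$ is. The sets $\Lambda_j$ are open, and removals can only shrink them. We prove the following claim by downward induction on $j$.

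*For any product $\pi$ of $j$ absolutely continuous probability measures on $K$, we can achieve $\pi(\Lambda_j)\le1-\gamma_j$ with $O(\log^{n+1-j}1/\rho)$ removals.*

For $j=n+1$, remove the point $u$ of Proposition 2, which necessarily lies in $K$. The members of $\mathcal S$ are convex, so no tuple whose hull contains $u$ remains in $\Lambda_{n+1}$.

For $j\le n$, consider the measurable set
$$Y=\{y\in K:\ \pi\{\omega:(\omega,y)\in\Lambda_{j+1}\}>1-\gamma_j\}.$$
It too can only shrink. As long as $\pi(\Lambda_j)>1-\gamma_j$, it contains the common open set of $\mathcal S$, so $\operatorname{vol}Y\ge\rho\operatorname{vol}K$.

In that case, apply the claim for $j+1$ to the product of $\pi$ and the uniform distribution on the current $Y$. Let $Y'\subseteq Y$ be the resulting set. Fubini's theorem gives
$$(1-\gamma_j)\frac{\operatorname{vol}Y'}{\operatorname{vol}Y}\le1-\gamma_{j+1}=1-2\gamma_j\le(1-\gamma_j)^2.$$
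Each application therefore multiplies $\operatorname{vol}Y$ by at most $1-\gamma_j$. After $O(\log1/\rho)$ applications we must have $\pi(\Lambda_j)\le1-\gamma_j$.

This proves the claim. The case $j=0$ is the lemma. Q.E.D.

The repeated use of a selection point follows the construction of weak $\epsilon$-nets by Alon, Bárány, Füredi and Kleitman [1].

### 2.3 Lowering the Helly Number

The next lemma moves a point $c$ so that one subfamily improves and no family exceeds its bound.

**Lemma 2:** *Let $\mathcal B_j\subseteq\mathcal A_j$, $j=1,\dots,m$, be $M$-bounded families, and let $\sigma>0$. Suppose that $c,u,q_1,\dots,q_m\in K$ satisfy:*

*(i) $\mathcal A_j(c)\le0$ for all $j$;*

*(ii) $\mathcal A_j(q_i)\le-\sigma/2$ for $i\ne j$, and $\sum_j\mathcal A_j(q_i)\le\sigma/8$ for all $i$;*

*(iii) $\mathcal B_j(u)\le0$ for all $j$, and $\mathcal B_l(u)\le-\sigma/2$ for some $l$.*

*Then at most two calls of $H_{m+1}(mM)$ produce a point $c'$ with $\mathcal A_j(c')\le0$ for all $j$, and $\mathcal B_j(c')\le-\sigma/(12m)$ for at least one $j$.*

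**Proof:** Consider the $m+1$ inequalities
$$\mathcal B_j(w)\le0\ \ (j\ne l),\qquad\mathcal B_l(w)\le-\sigma/2,\qquad\sum_j\mathcal A_j(w)\le\sigma/8. \tag{2}$$
The point $u$ satisfies all but possibly the last. The point $q_i$ satisfies all but possibly the one for $\mathcal B_i$. A call of $H_{m+1}(mM)$ on the families $\mathcal B_1,\dots,\mathcal B_m,\sum_j\mathcal A_j$ therefore gives a point $w$ satisfying (2).

If some $\mathcal B_j$ now has no survivor, return $c'=c$. Otherwise all the values in (2) are finite. Put $s=-\sum_j\mathcal B_j(w)\ge\sigma/2$. Since $\mathcal A_i\ge\mathcal B_i$ and $\mathcal B_j(w)\le0$,
$$\mathcal A_j(w)\le\frac\sigma8-\sum_{i\ne j}\mathcal B_i(w)\le\frac\sigma8+s\le2s\quad\text{for all }j.$$
By (i) and convexity, the point $w'=c+\frac{\sigma}{2s}(w-c)\in K$ satisfies
$$\mathcal A_j(w')\le\sigma\ \text{ for all }j,\qquad\sum_j\mathcal B_j(w')\le-\sigma/2.$$
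Let $r_i=\frac13w'+\frac23q_i$. By (ii),
$$\mathcal A_j(r_i)\le0\ \ (j\ne i),\qquad\sum_j\mathcal B_j(r_i)\le-\frac\sigma6+\frac\sigma{12}=-\frac\sigma{12}.$$
Now consider the $m+1$ inequalities
$$\mathcal A_j(c')\le0\ \ (j=1,\dots,m),\qquad\sum_j\mathcal B_j(c')\le-\sigma/12.$$
The point $r_i$ satisfies all but possibly the $i$th, and $c$ satisfies all but possibly the last. A second call of $H_{m+1}(mM)$ gives a point $c'$ satisfying all of them. Some term of the last sum is at most $-\sigma/(12m)$. Q.E.D.

Let $h_m(M)$ be the worst-case number of evaluations used by $H_m(M)$.

**Lemma 3:** *Let $1\le m\le n+1$. Given $H_{m+1}$, we can implement $P_m(M)$ with $O(\log^{n+2}M)\,(1+h_{m+1}(mM))$ evaluations.*

**Proof:** Put $\theta=1/(8m)=2m\eta$. For a member $V$ of any input family, write
$$\hat V=\max(V,-\theta t).$$
We maintain a current point $c$, initially the average of the $p_i$. We allow a move from $c$ to $c'$ only if
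$$\hat V(c')\le\hat V(c)\quad\text{for every surviving member of every }\mathcal C_j. \tag{3}$$
Consequently $-\theta t\le\hat V(c)\le0$ always holds for these members. We evaluate $T$ at the initial point, and at the current point at the end of each removal described below.

*Step 1: the collection.* Call a surviving member $V$ *active* if $V(c)>1-\theta t$. Let $\mathcal S$ consist of the sets
$$\operatorname{int}\{y\in K:\ V_j(y)\le V_j(c)-\tfrac12\ \text{ for }j=1,\dots,m\}, \tag{4}$$
one for each choice of active members $V_j\in\mathcal C_j$.

Each such member has $V_j(T(c))\le V_j(c)-1$ and oscillation at most $M$. By convexity, every set (4) contains the interior of
$$\Big(1-\frac1{2M}\Big)T(c)+\frac1{2M}K.$$
Hence $\mathcal S$ is $(2M)^{-n}$-centered.

By (3), a member that is active after a move was active before it, and its value at the current point has not increased. Every new set (4) is therefore contained in an old one.

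*Step 2: removal at a given point $u$.* Define
$$g_j=\sup\{\hat V(c)-\hat V(u):V\in\mathcal C_j\text{ survives}\}\le\min(M,\theta t).$$
Neither moves nor evaluations increase $g_j$. If $u$ belongs to a set (4), then $g_j\ge1/2$ for all $j$, by the definition of an active member. So it suffices to bring one $g_j$ below $1/2$.

Suppose that all $g_j\ge1/2$, and let $\sigma=g_l=\max_jg_j$. Let $\mathcal A_j$ consist of the functions $V-\hat V(c)$ for surviving $V\in\mathcal C_j$. Let $\mathcal B_j$ consist of those for which $\hat V(c)-\hat V(u)\ge g_j/2$. Then $\mathcal A_j(c)\le0$ and $\mathcal B_j(u)\le-g_j/2$, which gives (i) and (iii) of Lemma 2.

Since $\hat V(c)\ge-\theta t$, we have $\mathcal A_j(p_i)\le t(m\delta_{ij}-1+\theta)$. The points $q_i=c+(\sigma/t)(p_i-c)$ lie in $K$ and satisfy
$$\mathcal A_j(q_i)\le\sigma(m\delta_{ij}-1+\theta).$$
As $m\theta=1/8$, this gives (ii).

Lemma 2 now provides a point $c'$. The inequalities $\mathcal A_j(c')\le0$ imply (3), so we move to $c'$. For some $j$, every surviving $V$ that contributed to $\mathcal B_j$ also satisfies
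$$V(c')\le\hat V(c)-g_j/(12m).$$
The right side is at least $\hat V(u)\ge-\theta t$, so the same bound holds for $\hat V(c')$. The other surviving members of $\mathcal C_j$ satisfy $\hat V(c')-\hat V(u)<g_j/2$.

Thus the move replaces $g_j$ by at most $(1-\frac1{12m})g_j$. After $O(\log M)$ moves some $g_j$ is below $1/2$. One evaluation at the current point completes the removal.

*Step 3: the output.* By Lemma 1, $O(\log^{n+1}M)$ removals make $\mathcal S$ empty. Some family $\mathcal C_l$ then has no active member. Hence
$$\mathcal C_l(T(c))\le-\theta t,\qquad\mathcal C_j(T(c))\le0\ \text{ for all }j.$$
Return $x=(1-\eta)T(c)+\eta p_l$. For $j\ne l$ we have $\mathcal C_j(x)\le-\eta t$. Also,
$$\mathcal C_l(x)\le-\tfrac12\theta t+\eta(m-1)t=-\eta t.$$
Each removal uses $O(\log M)$ calls of $H_{m+1}(mM)$ and one further evaluation, which gives the stated count. Q.E.D.

We next amplify a fixed fractional improvement into an exact intersection.

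**Lemma 4:** *Let $1\le m\le n+1$. We can implement $H_m(M)$ with $O(\log^mM)$ calls of $P_m(M^{m+1})$ and one further evaluation.*

**Proof:** Put $\lambda=\eta/(4m^2)$ and
$$f_{ij}=1+\lambda\eta+\lambda(m\delta_{ij}-1)>0.$$
With $k=m-1$, Bernoulli's inequality gives, for each $i$,
$$\prod_jf_{ij}\ge(1-k\lambda)(1+k\lambda+\lambda\eta)\ge1-k^2\lambda^2+\frac{\lambda\eta}2\ge1+\frac{\lambda\eta}4. \tag{5}$$
For a vector $\nu$ of $m$ nonnegative integers, let $|\nu|=\sum_i\nu_i$ and $b_j(\nu)=\prod_if_{ij}^{\nu_i}$. We construct points $x(\nu)$ with
$$\mathcal C_j(x(\nu))\le b_j(\nu)\quad\text{for all }j. \tag{6}$$

If $b_i(\nu)\ge M$ for some $i$, take $x(\nu)=p_i$. Call the remaining vectors *inner*. By (5), an inner vector satisfies
$$1\le(1+\lambda\eta/4)^{|\nu|}\le\prod_jb_j(\nu)<M^m.$$
So there are $O(\log^mM)$ inner vectors, and each has $M^{1-m}\le b_j(\nu)<M$ for all $j$.

Process the inner vectors in order of decreasing $|\nu|$. When we reach $\nu$, the points $x(\nu+e_i)$ are available, where $e_i$ is the $i$th unit vector. Form the families
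$$\mathcal C_j'=\Big\{M\Big(\frac V{b_j(\nu)}-1-\lambda\eta\Big):V\in\mathcal C_j\text{ survives}\Big\}.$$
They are $M^{m+1}$-bounded. Since $M/b_j(\nu)\ge1$, a transformed function survives as long as the original does.

Because $b_j(\nu+e_i)=f_{ij}b_j(\nu)$, inequality (6) gives
$$\mathcal C_j'(x(\nu+e_i))\le M\lambda(m\delta_{ij}-1).$$
Call $P_m(M^{m+1})$ with $t=M\lambda$. Its output $x(\nu)$ satisfies $\mathcal C_j'(x(\nu))\le-M\lambda\eta$ for all $j$, which implies (6).

At the end, $\mathcal C_j(x(0))\le1$ for all $j$. Evaluate $T$ at $x(0)$ and return $T(x(0))$. Q.E.D.

### 2.4 The Averaging Theorem

**Theorem 1:** *Let $K\subset R^n$ be compact and convex, let $0<\epsilon\le1/2$, and put $\kappa_n=\frac32(n+1)(n+2)$. There is a deterministic method that, for any map $T:K\to K$, evaluates $T$ at*
$$N\le C_n\log^{\kappa_n}(1/\epsilon)$$
*points $x_1,\dots,x_N\in K$ and returns weights $a_i\ge0$, $\sum a_i=1$, such that*
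$$\sum_{i=1}^Na_i\,[V(x_i)-V(T(x_i))]\le\epsilon\operatorname{osc}V$$
*for every bounded convex function $V$ on $K$. The constant $C_n$ depends only on $n$.*

**Proof:** We have $h_{n+2}=0$. For $m=n+1,\dots,1$, Lemmas 3 and 4 construct $H_m$ with
$$1+h_m(M)\le O(\log^{m+n+2}M)\,\big(1+h_{m+1}(mM^{m+1})\big).$$
Here $\log(mM^{m+1})=O(\log M)$, and $\sum_{m=1}^{n+1}(m+n+2)=\kappa_n$. Therefore $h_1(M)=O(\log^{\kappa_n}M)$.

Take $M=1+1/\epsilon$. Run $H_1(M)$ on the family $\mathcal C$ of all potentials with values in $[1,M]$, with any $p_1\in K$. The output satisfies $\mathcal C(x)\le0$, so no member of $\mathcal C$ survives.

Let $x_1,\dots,x_N$ be the evaluation points. If $V$ is a potential with $0\le V\le1$, then $1+V/\epsilon\in\mathcal C$. Hence $V(x_i)-V(T(x_i))<\epsilon$ for some $i$. The convex set
$$D=\big\{\big(V(x_i)-V(T(x_i))\big)_{i\le N}:\ V\text{ convex},\ 0\le V\le1\big\}\subset R^N$$
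is therefore disjoint from the orthant $\{z:z_i\ge\epsilon\text{ for all }i\}$.

By separation, some $a\ne0$ satisfies $a^td\le a^tz$ for all $d\in D$ and all $z$ in this orthant. Necessarily $a\ge0$. Normalizing $\sum a_i=1$ and taking $z=(\epsilon,\dots,\epsilon)$ gives $a^td\le\epsilon$ on $D$. Shifting and scaling $V$ completes the proof. Q.E.D.

**Remark:** The output is an average, but the evaluation points must be allowed to leave the convex hull of the starting point and the earlier images. Take $K=[0,1]$, $T(x)=(1-\delta)x$ and $x_1=1$. After $N$ evaluations within that hull, every point of the hull is at least $(1-\delta)^N$, however the weights are optimized. Our method leaves the hull through the selection points of Lemma 1.

## 3 Averaging Against All Potentials: Specific Cases

In this section $\alpha,\delta\in(0,1/2]$ and $L\ge1$ are known parameters. The potentials and norms are unknown to the method. We write $\bar x=\sum a_ix_i$ for the average produced by Theorem 1.

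We begin with a general descent map. Under the following hypothesis, the classical iteration can need on the order of $1/\delta$ steps.

**Corollary 1:** *Suppose some convex $V:K\to[0,1]$ satisfies $V(T(x))\le V(x)$ on $K$, and $V(T(x))\le V(x)-\delta$ whenever $V(x)>\alpha$. Then $O(\log^{\kappa_n}\frac1{\alpha\delta})$ evaluations give a point $\bar x$ with $V(\bar x)\le2\alpha$.*

**Proof:** Take $\epsilon=\alpha\delta$. All terms in (1) are nonnegative, so the points with $V(x_i)>\alpha$ have total weight at most $\alpha$. Thus $V(\bar x)\le\sum a_iV(x_i)\le2\alpha$. Q.E.D.

In other words, a convex function can be minimized from an oracle that only returns a slightly better point. The oracle need not reveal values, gradients or comparisons.

The next case is contraction around a solution, a condition used in [13]. It does not imply continuity.

**Corollary 2:** *Suppose that for some norm and some $x^*\in K$,*
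$$\|T(x)-x^*\|\le(1-\delta)\|x-x^*\|\quad\text{for all }x\in K.$$
*Then $O(\log^{\kappa_n}\frac1{\alpha\delta})$ evaluations give a point with $\|\bar x-x^*\|\le\alpha\Delta$, where $\Delta$ is the diameter of $K$ in that norm.*

**Proof:** Take $\epsilon=\alpha\delta$ and $V(x)=\|x-x^*\|$ in (1), and apply Jensen's inequality. Q.E.D.

We can also treat maps that expand distances. A map $T$ is *pseudocontractive* in a norm if $F=I-T$ satisfies
$$\|x-y+s(F(x)-F(y))\|\ge\|x-y\|\quad\text{for all }x,y\in K,\ s\ge0.$$
For a norm $(x^tGx)^{1/2}$, these are the nonexpansive-nonexpansive maps of [13], that is, the maps for which $F$ is monotone relative to $G$.

**Corollary 3:** *Suppose that, in some norm, $T$ is pseudocontractive and $I-T$ is $L$-Lipschitz. Then $O(\log^{\kappa_n}\frac L\alpha)$ evaluations give a point with $\|\bar x-T(\bar x)\|\le2\alpha\Delta$, where $\Delta$ is the diameter of $K$ in that norm.*

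**Proof:** Fix $x_0\in K$. Put $T_0=(1-\alpha)T+\alpha x_0$ and $F_0=I-T_0$. The map $F_0$ is $L$-Lipschitz, and by Brouwer's theorem it has a zero $z\in K$.

Let $s=\alpha/(2L^2)$, and for $x\in K$ let $y=x-sF_0(x)\in K$. Pseudocontractiveness gives
$$(1+s\alpha)\|y-z\|\le\|(1+s\alpha)(y-z)+s(1-\alpha)(F(y)-F(z))\|=\|y-z+sF_0(y)\|.$$
The last vector equals $x-z+s(F_0(y)-F_0(x))$, so its norm is at most
$$(1+s^2L^2)\|x-z\|=(1+s\alpha/2)\|x-z\|.$$
Hence $\|y-z\|\le(1-s\alpha/4)\|x-z\|$.

Apply Corollary 2 to the map $I-sF_0$ with accuracy $\alpha/L$. This gives $\|\bar x-z\|\le\alpha\Delta/L$. Since $F(z)=\alpha(x_0-T(z))$, we conclude that $\|F(\bar x)\|\le2\alpha\Delta$. Q.E.D.

Finally, consider the variational inequality problem of finding $x^*\in K$ with $f(x^*)^t(x-x^*)\ge0$ for all $x\in K$. Two standard algorithmic maps are the projection $T(x)=Pr_K(x-f(x))$ and the generally discontinuous map $T(x)\in\arg\min_{y\in K}f(x)^ty$. A full step of either map may increase the potential. It is enough that $T(x)-x$ be a descent direction, and $f$ need not be monotone.

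**Corollary 4:** *Suppose some differentiable convex $V:K\to[0,1]$ satisfies, for all $x,y\in K$ and $s\in[0,1]$,*
$$V(x+s(y-x))\le V(x)+s\nabla V(x)^t(y-x)+Ls^2,\qquad\nabla V(x)^t(T(x)-x)\le-\delta V(x).$$
*Then $O(\log^{\kappa_n}\frac L{\alpha\delta})$ evaluations give a point with $V(\bar x)\le2\alpha$.*

**Proof:** Apply Theorem 1 to the averaged map $I+s(T-I)$, with $s=\alpha\delta/L$ and $\epsilon=\alpha\delta s$. Then $\sum a_i(s\delta V(x_i)-Ls^2)\le\epsilon$. Hence $V(\bar x)\le\epsilon/(s\delta)+Ls/\delta=2\alpha$. Q.E.D.

## 4 On the Number of Evaluations

We now show that the exponent in Theorem 1 cannot be smaller than $n$. The construction forces $n$ nested binary searches. It is related to the herringbone instances for Tarski fixed points of Etessami, Papadimitriou, Rubinstein and Yannakakis [7]. Nested binary search is also the basis of the Tarski algorithm of Dang, Qi and Ye [6].

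**Theorem 2:** *Let $K=[0,1]^n$. There are $c_n,\epsilon_n>0$ with the following property. For every $\epsilon<\epsilon_n$ and every deterministic method that makes at most $c_n\log^n(1/\epsilon)$ evaluations and outputs a point of $K$, there are a map $T:K\to K$ and a smooth, strongly convex $V:K\to[0,1]$ such that*
$$\min V=0,\qquad V(T(x))\le(1-\epsilon)V(x)\ \text{ on }K,$$
*while the output $\bar x$ has $V(\bar x)>\epsilon$.*

*In particular, every deterministic method that achieves (1) for all maps on the cube needs $\Omega(\log^n1/\epsilon)$ evaluations.*

**Proof:** *Step 1: the potentials.* Let $m$ be a large integer. Starting from $\tau_0=1/m$, define for $j=1,\dots,n$
$$\ell_j=\tau_{j-1}/2,\qquad w_j=\ell_j^3,\qquad\tau_j=\frac{3^{-m}2^{-n}w_j}{12}.$$
Then $\log1/\tau_n=O(m)$.

Fix a smooth function $\psi\ge0$ on $R$ that vanishes outside $(-1,1)$, is at least $1/2$ on $[-1/2,1/2]$, and whose integer translates sum to $1$. To each $j$ and each node $a\in Z^{j-1}$ attach a *label* $\omega_{j,a}\in[0,w_j]$. Put
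$$\phi_{j,a}(x)=\prod_{i<j}\psi(x_i/\ell_j-a_i),\qquad\zeta_j(x)=\sum_a\omega_{j,a}\phi_{j,a}(x),\qquad d_j(x)=x_j-\zeta_j(x).$$
In this proof, subscripts of $x$ denote coordinates. Level $1$ has a single label, and $\zeta_1$ is constant. Let
$$U(x)=\frac12\sum_jd_j(x)^2,\qquad V=U/n.$$

The function $\zeta_j$ takes values in $[0,w_j]$ and depends only on the coordinates before $j$. So $0\le V\le1$ on $K$, and solving $d_1=\dots=d_n=0$ in order gives a point $x^*\in K$ with $V(x^*)=0$.

The first derivatives of $\zeta_j$ are $O(\ell_j^2)$ and the second derivatives are $O(\ell_j)$. For large $m$ and every choice of labels, it follows that on $K$
$$\tfrac12I\preceq\nabla^2U\preceq2I,\qquad|\partial_jU-d_j|\le\tau_j/2,\qquad\|\nabla\zeta_j\|_1\le1. \tag{7}$$
For the middle bound, note that $\partial_jU-d_j=-\sum_{i>j}d_i\,\partial_j\zeta_i=O(\tau_j^2)$.

*Step 2: the adversary.* The adversary keeps an interval of possible values for each label, initially $[0,w_j]$. Say that level $j$ is *decided at $x$* if $d_j(x)\ge\tau_j$ for all possible labels, or $d_j(x)\le-\tau_j$ for all possible labels.

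A *cut at level $j$ and point $x$* is the following operation. Compute $d_j(x)$ with all labels at the midpoints of their intervals. If the result is nonnegative, replace the interval of each label with $\phi_{j,a}(x)>0$ by its lowest third. Otherwise use the highest third. A cut affects at most $2^n$ labels. A label is *exhausted* once it has been affected by $m$ cuts.

The *nearest label* to $x$ at level $j$ is the one whose node is obtained by rounding $(x_i/\ell_j)_{i<j}$, with a fixed rule for ties. Its weight $\phi_{j,a}(x)$ is at least $2^{-n}$. If this label is not exhausted, then after a cut $d_j(x)$ has a fixed sign and
$$|d_j(x)|\ge\tfrac16\,2^{-n}3^{-m}w_j=2\tau_j. \tag{8}$$

We may assume that the method never repeats an evaluation. At an evaluation point $x$, the adversary examines the levels $j=n,n-1,\dots,1$ in turn.

- If level $j$ is decided at $x$, it stops.
- If not, and the nearest label is not exhausted, it makes a cut and stops.
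- Otherwise it proceeds to level $j-1$.

On stopping at level $j$, it answers
$$T(x)=x-\frac{\tau_j}4\operatorname{sign}(d_j(x))\,e_j.$$
This moves $x_j$ part of the way toward $\zeta_j(x)$, so $T(x)\in K$. By (7), all possible labels give
$$U(T(x))\le U(x)-\frac{\tau_j^2}8+\frac{\tau_j^2}{16}\le U(x)-\frac{\tau_n^2}{16},\qquad U(x)\ge\frac{\tau_n^2}2. \tag{9}$$

*Step 3: counting.* After $N$ answers, let $R_j$ be the number of cuts and $X_j$ the number of exhausted labels at level $j$. Then $R_n\le N$ and $X_j\le2^nR_j/m$.

A cut at level $j-1$ occurs only at a point $x$ whose nearest label at level $j$ is exhausted. Any point $x'$ with the same nearest label differs from $x$ by at most $\ell_j$ in each of the first $j-1$ coordinates. By (7),
$$|d_{j-1}(x')-d_{j-1}(x)|\le2\ell_j=\tau_{j-1}.$$
By (8), level $j-1$ is decided at $x'$ after the cut. Each exhausted label at level $j$ thus accounts for at most one cut at level $j-1$, and $R_{j-1}\le X_j$.

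Combining these bounds gives $X_1\le(2^n/m)^nN$. So long as $N<(m/2^n)^n$, the label at level $1$ is not exhausted, and the adversary can answer the next point.

*Step 4: conclusion.* Take $m=\lfloor c\log1/\epsilon\rfloor$, with $c>0$ so small that $\epsilon\le\tau_n^2/(16n)$. For suitable $c_n$ and $\epsilon_n$, the adversary answers all the method's evaluations. It also answers the output $\bar x$, treated as one more evaluation if it is a new point.

Fix any labels in the final intervals, and set $T(x)=x^*$ at all other points. Then (9) gives $V(T(x))\le(1-\epsilon)V(x)$ on $K$ and $V(\bar x)>\epsilon$.

For the last assertion, a method achieving (1) with accuracy $\epsilon^2$ would give $V(\bar x)\le\epsilon$ on every such instance. Q.E.D.

**Remark:** Theorem 2 holds for every $n$. It therefore excludes any deterministic bound for (1) that is polynomial in both $n$ and $\log1/\epsilon$, although such a bound holds for linear potentials [16].

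## 5 Conclusions and Open Questions

In fixed dimension, one set of averaging weights serves every convex potential, and it can be found with polylogarithmically many evaluations of an arbitrary map. Measured in evaluations, the existence of a convex potential with a known rate of decrease is enough to improve exponentially on the classical iteration.

Several questions remain.

- *What is the optimal exponent for deterministic methods?* It lies between $n$ and $\frac32(n+1)(n+2)$.

- *Can the computation between evaluations also be made polylogarithmic in fixed dimension?*

- *Is there an analogue of Corollary 1 for Lipschitz quasiconvex potentials?* Proposition 1 and Lemma 1 involve only convex sets, but Lemma 2 adds potentials together.
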